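\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Fast Execution of Decisions in Finite-State Mean-Field Games with Switching Fees: Shocks and Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mean-field game models of corruption and network security are often studied in the regime where decisions are executed at a rate $\lambda\to\infty$. The formal limit is a game of optimal switching, in which a positive mass of agents can switch at once, and which may have a continuum of equilibria. We determine which of them are true limits. We consider finite-state games on a finite horizon, with Lipschitz interaction, positive switching fees obeying the strict triangle inequality, and terminal payoffs that make no final switch strictly profitable. We prove that a switching equilibrium is a limit of finite-$\lambda$ equilibria, up to a uniformly vanishing perturbation of the rewards, if and only if each of its jumps has arbitrarily accurate profiles in an autonomous layer game. Such jumps obey conditions of Rankine--Hugoniot and Oleinik type. In the network model of Katsikas and Kolokoltsov with two behaviours, the criterion at positive times is that agents be indifferent at the midpoint of the jump. For a class of two-behaviour games with strategic complementarities and escalating pressure, exactly one equilibrium survives, and all finite-$\lambda$ equilibria converge to it.
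\end{abstract}

\section{Introduction}

A population under pressure seldom changes its behaviour smoothly. Bureaucrats give up bribes, or start taking them, when they expect their colleagues to do so. Computer owners and citizens adopt protection in waves. An authority that plans its pressure needs to know when such a wave will come. A model in which decisions take effect instantly is often silent on this point, because many different dates are self-fulfilling.

Katsikas and Kolokoltsov (2018) proposed a general framework for these situations, related to the bot-net and corruption models of Kolokoltsov and Bensoussan (2016) and Kolokoltsov and Malafeyev (2018). A principal and the agents' peers move each agent along a hierarchy. The agent chooses a behaviour, pays a fee for changing it, and waits a $\lambda$-exponential time for the change to take effect. The first asymptotic regime of that work is fast execution, $\lambda\to\infty$. It is analysed there for stationary solutions, and for time-dependent solutions along which nobody switches. Here we find the limit of \emph{all} time-dependent solutions, with no smallness condition on the interaction or on the discounting.

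Putting $\lambda=\infty$ gives a mean-field game (MFG) of optimal switching. For MFGs of stopping and impulse control see, e.g., Carmona et al.\ (2017), Nutz (2018), Bertucci (2018, 2020) and Bouveret et al.\ (2020). Bertucci constructs solutions by penalization, which amounts to a finite execution rate. Dianetti et al.\ (2025) and Liang et al.\ (2026) use entropy regularization, for stopping and for switching respectively. These approximation results show that limit points are equilibria, and they identify the limit under the monotonicity condition of Lasry and Lions (2007). We know of no earlier characterization of the attainable equilibria without monotonicity. Selection by other limits has been studied: see Nutz et al.\ (2020) and Cecchin et al.\ (2019) for many players, and Cecchin and Delarue (2022) for vanishing common noise. The shocks in the last two works belong to the master equation, whereas ours are jumps in time of the population itself.

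We work with finite-state games on a finite horizon, under Assumption \ref{A1} (Lipschitz interaction, positive fees with the strict triangle inequality, compatible terminal payoffs). We obtain three results.
\begin{itemize}
\item The limits of equilibria as $\lambda\to\infty$, with rewards allowed to vary by $o(1)$ in the uniform norm, are exactly the switching equilibria whose jumps are \emph{admissible}, a condition local to each jump (Theorem \ref{T1}). Neither monotonicity nor a potential is needed, and the jumps may be infinite in number.
\item An admissible jump at a positive time can be resolved into a path along which the agents leaving each state gain nothing on average (Proposition \ref{P2}). For the network model with two behaviours, admissibility is equivalent to a midpoint rule (Corollary \ref{C1}).
\item Suppose that there are two behaviours, that the hierarchy is stationary and independent of behaviour, and that the advantage of an initially unused behaviour grows with time and with its adoption until it is dominant. Then, with matching terminal payoffs, the admissible equilibrium is unique (Theorem \ref{T2}), although the switching equilibria may form a continuum.
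\end{itemize}

That small frictions select equilibria is a familiar idea in evolutionary game theory and in the theory of coordination games; see Matsui and Matsuyama (1995), Morris (1995), Frankel and Pauzner (2000), Burdzy et al.\ (2001), and Guimaraes et al.\ (2017) for a survey. For a binary choice, that literature arrives at the rule of zero average gain, and a similar averaging governs the rushes of Anderson et al.\ (2017). Our balance law \eqref{balance} is a state-by-state version of the Hamiltonian identity of Hofbauer and Sorger (1999) for potential games. Our uniqueness proof adapts the translation argument of Frankel and Pauzner, which is akin to the sliding method of Berestycki and Nirenberg (1991).

The idea of testing a jump by its inner profile comes from conservation laws, see Gelfand (1959) and Oleinik (1959). For its use in rate-independent systems see Mielke et al.\ (2012). Those are initial value problems, while here the profiles have to be inserted into a coupled forward-backward system.

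Section \ref{S2} sets up the model and its formal limit. Section \ref{S3} studies the layer inside a jump and derives the jump conditions. Section \ref{S4} proves the main theorem. Section \ref{S5} applies it to equilibrium selection, and Section \ref{S6} discusses the scope of the results.

\section{Formal Model}\label{S2}

Let $S$ be a finite set of states, $\Sigma$ the simplex of probability vectors on $S$, and $|\cdot|$ the $\ell^1$ norm. We fix a horizon $T$, a discount rate $\delta\ge0$, an initial distribution $x^0\in\Sigma$ and a terminal payoff $g^T\in\mathbb R^S$.

When the population is distributed as $x$, an agent undergoes \emph{enforced} transitions with rate matrix $Q(t,x)$, and earns $r_a(t,x)$ per unit of time in state $a$. \emph{Elective} transitions follow the edges $ab$, $a\ne b$, of an oriented graph $E$. They are executed at rate $\lambda$ and cost a fee $f_{ab}$. For $g\in\mathbb R^S$ put
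\[
y_{ab}(g)=g_b-g_a-f_{ab},\qquad h_a(g)=\max\bigl(\{0\}\cup\{y_{ab}(g):ab\in E\}\bigr),
\]
\[
R(t,x,g)=r(t,x)+Q(t,x)g-\delta g.
\]

\begin{assumption}\label{A1}
The functions $Q,r$ are continuous on $[0,T]\times\Sigma$, and Lipschitz in $x$ uniformly in $t$. All fees are positive. If $ab,bc\in E$ and $c\ne a$, then $ac\in E$ and $f_{ac}<f_{ab}+f_{bc}$. Finally, $y_{ab}(g^T)\le0$ for all $ab\in E$.
\end{assumption}

This assumption is in force throughout. The present section only uses boundedness and measurability in $t$, rather than continuity. The condition on the fees gives
\begin{equation}\label{tri}
y_{ab}(g)+y_{bc}(g)<h_a(g)\qquad\text{whenever }ab,bc\in E.
\end{equation}

The \emph{network model} of Katsikas and Kolokoltsov is the case $S=H\times B$, where $H$ is a set of hierarchy levels and $B$ a set of behaviours. Edges join the states of a common level, and
\begin{equation}\label{KK}
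Q_{(i,j),(i\pm1,j)}=q^\pm_{ij}+\delta_{int}\sum_{k\in B}q^{\pm k}_{ij}x_{ik},\qquad
r_{ij}=w_{ij}-f^H_iQ_{(i,j),(i-1,j)}.
\end{equation}

A \emph{decision matrix} is a family $u_{ab}\ge0$, $ab\in E$, with $\sum_bu_{ab}\le1$. We allow mixed decisions, since pure equilibria need not exist. The matrix $u$ is \emph{optimal} for $g$ if $\sum_bu_{ab}y_{ab}(g)=h_a(g)$ for all $a$. Equivalently, $u_{ab}>0$ implies $y_{ab}=h_a$, and $h_a>0$ implies $\sum_bu_{ab}=1$. Write $(xu)_{ab}=x_au_{ab}$ and $(\Gamma j)_a=\sum_cj_{ca}-\sum_bj_{ab}$.

A \emph{$\lambda$-equilibrium with perturbation} $e\in L^\infty(0,T;\mathbb R^S)$ is a Lipschitz pair $(x,g)$, with a measurable $u(t)$ optimal for $g(t)$, which solves the kinetic and Hamilton--Jacobi--Bellman (HJB) equations
\begin{align}
\dot x&=xQ(t,x)+\lambda\Gamma(xu),& x(0)&=x^0,\label{kin}\\
-\dot g&=R(t,x,g)+\lambda h(g)+e(t),& g(T)&=g^T.\label{hjb}
\end{align}
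It is thus an exact equilibrium of the game with rewards $r+e$.

Equilibria exist for all $\lambda$ and $e$ by the usual argument (cf.\ Doncel et al., 2019). The map $u\mapsto x\mapsto g$ is continuous from the weak-$*$ to the uniform topology. The controls optimal for $g$ form a non-empty convex set, with closed graph. So the Kakutani--Fan--Glicksberg theorem applies.

We shall also need approximate solutions. Take $x$ of bounded variation with values in $\Sigma$, $g$ Lipschitz, and $u$ optimal for $g$. Their \emph{defects} are the measure $\mu=dx-(xQ+\lambda\Gamma(xu))\,dt$ and the function $e$ defined by \eqref{hjb}. We speak of an \emph{$\eps$-solution} if the total variation $\|\mu\|$ and $\|e\|_\infty$ are at most $\eps$.

\begin{lemma}\label{L1}
Replacing $x$ by the exact solution of the kinetic equation, with the same $u$ and the same initial value, changes $x$ by at most $C\|\mu\|$ uniformly in time. The constant $C$ does not depend on $\lambda$ or $u$, and $C=1$ on any time interval if $Q=0$.
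\end{lemma}

\begin{proof}
The propagator of $\dot x=\lambda\Gamma(xu)$ is a stochastic matrix, and so it does not increase the $\ell^1$ norm. Apply Duhamel's formula and Gronwall's inequality.
\end{proof}

We now describe the game with $\lambda=\infty$. An edge $ab$ is \emph{tight} at time $t$ if $y_{ab}(g(t))=0$.

\begin{definition}
A pair $(x,g)$ is a \emph{switching equilibrium} if there are finite non-negative measures $J_{ab}$ on $[0,T)$ such that:
\begin{itemize}
\item[(a)] $x(t)=x^0+\int_0^txQ(\tau,x)\,d\tau+\Gamma J([0,t])\in\Sigma$ for $0\le t<T$;
\item[(b)] $g$ is Lipschitz, $g(T)=g^T$, and $y_{ab}(g(t))\le0$ for all $ab\in E$ and all $t$;
\item[(c)] almost everywhere, $p:=-\dot g-R(t,x,g)\ge0$, $x_ap_a=0$, and $p_a=0$ when no edge leaving $a$ is tight;
\item[(d)] $J_{ab}$ is carried by the times at which $ab$ is tight.
\end{itemize}
\end{definition}

This is the finite-state form of Bertucci's mixed solutions: $g$ solves the variational inequality of optimal switching, and agents stay or move only when it is optimal to do so. We put $x(0-)=x^0$, so that a jump at time $0$ is allowed. By \eqref{tri}, two tight edges are never consecutive. Hence $|x(t)-x(t-)|=2|J(\{t\})|$.

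Convergence of pairs $(x,g)$ will always mean convergence of $x$ in $L^1(0,T)$ and uniform convergence of $g$. To pass to the limit we derive three estimates for $\lambda$-equilibria with $\|e\|_\infty\le1$.

First, let $G=\max_a|g_a-g^T_a|$. If $a$ maximizes $g_a-g^T_a$, then $y_{ab}(g)\le y_{ab}(g^T)\le0$, so $h_a=0$. If $a$ minimizes it, we use $h_a\ge0$. In both cases $-\dot G\le C(1+G)$, so $g$ is bounded.

Second, let $\bar h=\max_ah_a(g)$. If $\bar h=y_{ab}>0$, then $h_b=0$ by \eqref{tri}, and $-\dot y_{ab}\le C-\lambda\bar h$. Since $\bar h(T)=0$, we get
\begin{equation}\label{hbound}
\lambda h_a(g)\le C,\qquad |\dot g|\le C.
\end{equation}

Third, let $dJ^\lambda=\lambda\,xu\,dt$. Since $g_b-g_a\ge f_{ab}$ wherever $u_{ab}>0$, integration of $d(x\cdot g)$ over $[0,T]$ gives $\sum f_{ab}J^\lambda_{ab}([0,T])\le C$. It follows that $x$ is bounded in variation, and that
\[
\int_0^Tx_a\,\lambda h_a\,dt\le C\int_0^Tx_a\mathbf 1_{\{h_a>0\}}\,dt\le C/\lambda .
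\]

Now let $\lambda_n\to\infty$ and $\|e^n\|_\infty\to0$. Along a subsequence, $g^n\to g$ uniformly, $x^n\to x$ almost everywhere, $J^{\lambda_n}\to J$ weakly on $[0,T]$, and $\lambda_nh(g^n)\to p$ weakly-$*$. We discard any atom of $J$ at $T$. The estimates above give (a)--(c). They also give (d), since $J^{\lambda_n}_{ab}$ is carried by $\{y_{ab}(g^n)\ge0\}$.

Finally, let $t_n\to t<T$. Compare $x^n(t_n)$ and $x(t_n)$ with their values at a nearby time where $x^n\to x$. This gives $\limsup|x^n(t_n)-x(t_n)|\le4|J(\{t\})|$. We have proved:

\begin{proposition}\label{P1}
Let $\lambda_n\to\infty$ and $\|e^n\|_\infty\to0$. Every sequence of corresponding equilibria has a subsequence converging to a switching equilibrium $(x,g)$. Along it, for each compact interval $I\subset[0,T)$,
\begin{equation}\label{unif}
\limsup_n\,\sup_I|x^n-x|\le2\sup_{t\in I}|x(t)-x(t-)|.
\end{equation}
\end{proposition}

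\begin{lemma}\label{L2}
If $(x,g)$ and $(x,\tilde g)$ are switching equilibria, then $g=\tilde g$.
\end{lemma}

\begin{proof}
Let $G=\max_a|\tilde g_a-g_a|$, and suppose that $G=\tilde g_a-g_a$ at a given time; the other sign is symmetric. If $ab$ is tight for $\tilde g$, then $\tilde g_b-g_b\ge G$, and no edge leaving $b$ is tight for $\tilde g$. So we may choose $a$ with $\tilde p_a=0$. Hence $-\dot G\le CG$ almost everywhere, and $G(T)=0$.
\end{proof}

\section{Layer Problem}\label{S3}

Fix a switching equilibrium $(x,g)$ and a time $t\in[0,T]$, and put $x^\pm=x(t\pm)$. At $t=0$ and $t=T$, one-sided statements refer only to the side lying in $[0,T]$. Let $E_t$ be the set of tight edges. We call their initial states \emph{sources}. Their end states are never sources. Put $\rho(\xi)=R(t,\xi,g(t))$, and for $\gamma\in\mathbb R^S$ and a source $a$ put
\[
Y_a(\gamma)=\max_{ab\in E_t}\gamma_b-\gamma_a,\qquad \pi_a(\gamma)=\max(Y_a(\gamma),0).
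\]
For all other states $\pi_a=0$. The \emph{layer system}, in a fast time $s$, is
\begin{equation}\label{layer}
\xi'=\Gamma(\xi\alpha),\qquad-\gamma'=\rho(\xi)+\pi(\gamma),\qquad\sum_b\alpha_{ab}(\gamma_b-\gamma_a)=\pi_a(\gamma),
\end{equation}
where $\alpha(s)$ is a decision matrix on $E_t$. It is an autonomous, undiscounted game with unit execution rate, in which each agent moves at most once. Defects and $\eps$-solutions are defined as before, with $\gamma$ locally Lipschitz and the last equation holding exactly.

We first find the boundary conditions of the layer. Near $t$ only edges of $E_t$ can be tight. So, if $c$ is not a source, $\dot g_c=-R_c$ has one-sided limits at $t$. (Limits of derivatives are taken outside a null set.)

For a source $a$ let $M(\tau)=\max_{ab\in E_t}(g_b(\tau)-f_{ab})$. The competing functions agree at $t$, so on each side only those with the extremal one-sided derivative matter. Hence $\dot M$ and $D=-\dot M-R_a$ have one-sided limits. The function $Z=M-g_a\le0$ satisfies $Z(t)=0$ and $\dot Z=p_a-D$. Therefore, almost everywhere,
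\begin{equation}\label{obst}
\dot Z=-D\,\mathbf 1_{\{Z<0\}},\qquad p_a=D\,\mathbf 1_{\{Z=0\}}.
\end{equation}
If $D$ tends to zero on one side, so do $\dot Z$ and $p_a$. Otherwise $Z$ is monotone on that side, so close to $t$ it is either identically zero or strictly negative. In every case $\dot Z$ and $p_a$ have limits, and the product of these limits is zero. Together with (b) and (c), this proves:

\begin{lemma}\label{L3}
The one-sided derivatives $v^\pm=\dot g(t\pm)$ exist. Put $p^\pm=-v^\pm-\rho(x^\pm)$, and define $d_a^\pm$ by $Y_a(sv^\pm)=sd_a^\pm$ for $\pm s\ge0$. Then $p^\pm_a=0$ unless $a$ is a source, and for every source
\[
p_a^\pm\ge0,\qquad \pm d_a^\pm\le0,\qquad p_a^\pm d_a^\pm=0,\qquad x_a^\pm p_a^\pm=0 .
\]
\end{lemma}

It follows that $\pi(sv^\pm-p^\pm)=p^\pm$ for $\pm s\ge0$. Hence the \emph{tails}
\begin{equation}\label{tail}
\xi=x^\pm,\qquad\gamma=sv^\pm-p^\pm\qquad(\pm s\ge0)
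\end{equation}
solve \eqref{layer} exactly, with switching prescribed only in empty states. For the same reason, so does the \emph{terminal layer}
\begin{equation}\label{term}
\xi=x^-,\qquad\gamma=sv^--(1-e^s)p^-\qquad(s\le0),
\end{equation}
for which $\pi=(1-e^s)p^-$ and $\gamma(0)=0$.

\begin{definition}
An \emph{$\eps$-profile} at $t\in(0,T)$ is an $\eps$-solution of \eqref{layer} on $\mathbb R$, with no kinetic defect, such that
\begin{equation}\label{match}
|\xi(s)-x^\pm|\le\eps,\qquad|\gamma(s)-sv^\pm|\le\eps|s|
\end{equation}
for all sufficiently large $\pm s$. At $t=0$ it is defined on $[0,\infty)$, and the condition at $-\infty$ is replaced by $\xi(0)=x^0$. A jump of $x$ is \emph{admissible} if it has an $\eps$-profile for every $\eps>0$. A switching equilibrium is \emph{admissible} if all its jumps are.
\end{definition}

The next lemma allows us to pass from one approximate solution to another. Both halves of the main theorem rest on it.

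\begin{lemma}\label{L4}
Fix a side $\pm$. There are $C,\eps_0>0$, depending on $(x,g)$ and $t$, with the following property. Let $\eps\le\eps_0$ and $L\ge1$, and let two $\eps$-solutions of \eqref{layer} satisfy \eqref{match} on the window $W=\pm[L,4L]$. Then some $C\eps$-solution on $W$ equals the first near the left end of $W$, equals the second near the right end, and satisfies \eqref{match} with $C\eps$.
\end{lemma}

\begin{proof}
We drop the sign $\pm$ and write $W=[w,w+3L]$. For either solution, $\gamma_c'=v_c+O(\eps)$ when $c$ is not a source. For a source $a$ let $M_a=\max_{ab\in E_t}\gamma_b$. If $\eps$ is small, \eqref{match} shows that on $W$ this maximum is attained only at states $b$ with $v_b-v_a=d_a$. Hence $M_a'=v_a+d_a+O(\eps)$, and
\begin{equation}\label{Yeq}
|Y_a'-(d_a+\pi_a-p_a)|\le C_0\eps,\qquad|Y_a-sd_a|\le C_0\eps L .
\end{equation}

We claim that
\begin{equation}\label{claim}
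|\pi_a-p_a|\le3C_0\eps\quad\text{on }[w,w+2L].
\end{equation}
If $d_a\neq0$, then $p_a=0$ and $Y_a<0$ on $W$, and the claim holds. Let $d_a=0$, and suppose that \eqref{claim} fails at some point. By \eqref{Yeq}, $Y_a'$ has the sign of $\pi_a-p_a$ as long as $|\pi_a-p_a|>C_0\eps$. Since $\pi_a$ is a non-decreasing function of $Y_a$, the failure persists to the right. Then $Y_a$ changes by more than $2C_0\eps L$ on $[w+2L,w+3L]$, which contradicts \eqref{Yeq}.

Next, let $a$ be a source with $x_a>0$. For small $\eps$ we have $\xi_a\ge x_a/2$. Also $d\xi_a\le-\xi_a\mathbf 1_{\{Y_a>0\}}ds+d\mu_a$, because sources receive no mass. So the set $\{Y_a>0\}$ has measure at most $6\eps/x_a$. We can therefore choose $s_1\in(w,w+L/2)$ for the first solution, and $s_2\in(w+3L/2,w+2L)$ for the second, at which $Y_a\le0$ for all such sources.

Keep the first solution up to $s_1$ and the second from $s_2$ on. In between, put $\xi=x$. Interpolate affinely the values $\gamma_c$ at non-sources and the values $Y_a$ at sources, and define $\gamma_a=M_a-Y_a$. Since $s_2-s_1\ge L$, we get $\gamma_c'=v_c+O(\eps)$ and $Y_a'=d_a+O(\eps)$. As before, $M_a'=v_a+d_a+O(\eps)$. Thus $\gamma'=v+O(\eps)$.

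Condition \eqref{claim} confines $Y_a$ to an interval, so it survives the interpolation. Since $-v=\rho(x)+p$, the HJB defect is $O(\eps)$. Occupied sources have $Y_a\le0$, and we take $\alpha_{ab}=0$ there. At empty sources any optimal decision will do. No mass moves, so the only new kinetic defect consists of two atoms of size at most $\eps$, at $s_1$ and $s_2$.
\end{proof}

We turn to the consequences of admissibility. Take an $\eps$-profile, with HJB defect $e$, and a source $a$. Where $\alpha_{ab}>0$, the non-negative function $\pi_a-(\gamma_b-\gamma_a)$ vanishes. So almost everywhere on this set
\[
\pi_a'=\gamma_b'-\gamma_a'=\pi_a-(\rho_b-\rho_a+e_b-e_a).
\]
Where $\sum_b\alpha_{ab}<1$ we have $\pi_a=0$, and hence $\pi_a'=0$ almost everywhere. Since $\xi_a'=-\xi_a\sum_b\alpha_{ab}$, we obtain the balance law
\begin{equation}\label{balance}
(\xi_a\pi_a)'=-\sum_b(\rho_b-\rho_a+e_b-e_a)\,\xi_a\alpha_{ab}.
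\end{equation}

Let $j(s)$ be the integral of $\xi\alpha$ up to time $s$. Then $|j|\le1$, because sources only lose mass. So $\xi_a\pi_a$ has a limit at $+\infty$, and also at $-\infty$ if $t>0$. These limits are zero. Indeed, a positive limit would force $\xi_a=ce^{-s}$, with $c>0$, on a half-line. At $-\infty$ this contradicts $\xi_a\le1$. At $+\infty$ it makes $\pi_a$ grow exponentially, which contradicts \eqref{match}. Therefore
\[
\sum_b\int_s^\infty(\rho_b-\rho_a)(\xi)\,dj_{ab}=\xi_a(s)\pi_a(\gamma(s))+O(\eps).
\]
Parametrize the curve $j$ on $[0,1]$ with constant speed, and let $\eps\to0$. Along a subsequence the curves converge uniformly and their derivatives weakly-$*$, so the integrals converge. This gives the jump conditions.

\begin{proposition}\label{P2}
If the jump at $t$ is admissible, there is a non-decreasing Lipschitz path $j:[0,1]\to\mathbb R^{E_t}$, with $j(0)=0$, such that $\xi=x^-+\Gamma j$ runs in $\Sigma$ from $x^-$ to $x^+$, and for every source $a$
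\begin{equation}\label{RH}
A_a(\sigma):=\sum_b\int_\sigma^1(\rho_b-\rho_a)(\xi)\,dj_{ab}\ge0\quad(0\le\sigma\le1),\qquad A_a(0)=0\ \text{ if }t>0.
\end{equation}
In particular, if $t>0$ and $\rho=\nabla\Phi$, then $\Phi(\xi(\sigma))\le\Phi(x^+)=\Phi(x^-)$.
\end{proposition}

The last assertion follows by summing over $a$. The equalities in \eqref{RH} play the role of the Rankine--Hugoniot relations, and the inequalities that of Oleinik's condition.

Under a further assumption, which the network model satisfies, \eqref{RH} can also be sufficient.

\begin{assumption}\label{A2}
We have $S=H\times B$, and edges join states of a common level. The reward $r_a$ and the row of $Q$ indexed by $a$ depend on $x$ only through the coordinates at the level of $a$.
\end{assumption}

The layer system then splits into independent systems, one for each level. Suppose that each level has at most one tight edge at time $t$. This is automatic when $|B|=2$. At every non-source $c$ we solve $\gamma_c'=-\rho_c(\xi)$, which gives the required slopes once $\xi$ has the required limits. This settles the levels with no tight edge.

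At a level with tight edge $ab$, put $z=\xi_a$, $z^\pm=x_a^\pm$ and $Y=\gamma_b-\gamma_a$. Let $D(z)$ be $\rho_b-\rho_a$, evaluated after a mass $z^--z$ has been moved from $a$ to $b$. We omit the index $a$ in $p_a^\pm$ and $d_a^\pm$. Then $d^\pm=p^\pm-D(z^\pm)$, and Lemma \ref{L3} shows that every switching equilibrium satisfies
\begin{equation}\label{lax}
D(z^+)\ge0,\qquad\text{and}\qquad D(z^-)\le0\ \text{ if }t>0\text{ and }z^->0 .
\end{equation}
Condition \eqref{RH} becomes
\begin{equation}\label{area}
A(z):=\int_{z^+}^zD(\zeta)\,d\zeta\ge0\quad(z^+\le z\le z^-),\qquad A(z^-)=0\ \text{ if }t>0.
\end{equation}
Assume \eqref{area}. We have to solve $z'=-z\alpha$ and $Y'=\max(Y,0)-D(z)$, with $z\to z^\pm$ and $Y/s\to d^\pm$, all up to $\eps$. When $t=0$, the parts with $s<0$ below are omitted.

Suppose first that $z^-=z^+$, and write $D=D(z^+)\ge0$. For $t>0$, Lemma \ref{L3} gives $d^-=0$ and $p^-=D$, so $z^-=0$ if $D>0$. Keep $z$ constant. If $p^+>0$, take $Y\equiv D$. If $p^+=0$, take $Y=D(1-e^s)$ for $s<0$ and $Y=-Ds$ for $s\ge0$.

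Suppose next that $z^->z^+$, and let $\ell=\log(z^-/z^+)\in(0,\infty]$. Take
\[
(z,Y,\alpha)=
\begin{cases}
(z^-,\ -sD(z^-),\ 0),& s<0,\\
(z^-e^{-s},\ A(z)/z,\ 1),& 0\le s<\ell,\\
(z^+,\ -(s-\ell)D(z^+),\ 0),& s\ge\ell .
\end{cases}
\]
By \eqref{lax} and \eqref{area}, $Y$ is continuous and $\alpha$ is optimal, and differentiation verifies the equations. The slopes are the required ones, except when $z^+=0$ and $d^+=-D(0)<0$. In that case use the same formulas with a small $\zeta>0$ in place of $z^+$, and with $D$ composed with the increasing affine map of $[\zeta,z^-]$ onto $[0,z^-]$. The errors are $O(\zeta)$. We have shown:

\begin{proposition}\label{P3}
Let Assumption \ref{A2} hold, and let each level have at most one tight edge at time $t$. Then the jump at $t$ is admissible if and only if \eqref{area} holds at every level where $x$ jumps.
\end{proposition}

\section{Time-dependent Problem}\label{S4}

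We now prove that the fast-execution limits are exactly the admissible equilibria. We begin by relating the two time scales.

Let $(x,g)$ be a switching equilibrium and let $t\in[0,T]$. Consider a triple $(\hat x,\hat g,\hat u)$ on $[t-4\eta,t+4\eta]\cap[0,T]$, or on a subinterval, with $|\hat g-g(t)|\le C\eta$. Put $L=\lambda\eta$ and
\[
\xi(s)=\hat x(t+s/\lambda),\qquad\gamma(s)=\lambda\bigl(\hat g(t+s/\lambda)-g(t)\bigr),\qquad\alpha(s)=\hat u(t+s/\lambda).
\]
This change of variables has two properties.
\begin{itemize}
\item[(R1)] For small $\eta$, the control $\hat u$ is optimal if and only if $\alpha$ is. Moreover, the sizes of the defects in \eqref{kin}--\eqref{hjb} and in \eqref{layer} differ by an amount that tends to zero with $\eta$, uniformly in $\lambda$.
\item[(R2)] Suppose that $(\hat x,\hat g)$ converges to $(x,g)$ as $\lambda\to\infty$, and that \eqref{unif} holds. Given $\eps$, for all small $\eta$ and then all large $\lambda$, condition \eqref{match} holds on the windows $\pm[L,4L]$.
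\end{itemize}
For (R1), note that $y_{ab}(\hat g)<0$ outside $E_t$, while $\lambda y_{ab}(\hat g)=\gamma_b-\gamma_a$ on $E_t$. The term $\hat xQ$ has integral $O(\eta)$, and $R$ is uniformly continuous on bounded sets. For (R2), use the existence of $x^\pm$ and $v^\pm$, the uniform convergence of $\hat g$, and the fact that the jumps of $x$ near $t$, other than the one at $t$, are small.

\medskip
\noindent\textbf{Limits are admissible.} Let $(x,g)$ be the limit of $\lambda_n$-equilibria with $\lambda_n\to\infty$ and $\|e^n\|_\infty\to0$. By Proposition \ref{P1} it is a switching equilibrium, and we may assume \eqref{unif}. Fix a jump time $t>0$ and a small $\eps$.

For small $\eta$ and large $n$, the rescaled equilibrium is an $\eps$-solution of \eqref{layer} on $[-4L,4L]$ which satisfies \eqref{match} on both windows. The tails \eqref{tail} also satisfy \eqref{match} there, since $L\to\infty$. By Lemma \ref{L4} we can join the rescaled equilibrium to the tail on each side. We then remove the kinetic defect by Lemma \ref{L1}, starting from $s=-4L$. Since $\rho$ is Lipschitz, the result is a $C\eps$-profile. At $t=0$ we do the same on the right side only.

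\medskip
\noindent\textbf{An approximation away from the jumps.} Conversely, let $(x,g)$ be an admissible equilibrium. Consider the auxiliary game with data
\[
\tilde Q(t)=Q(t,x(t)),\qquad\tilde r(t,\xi)=r(t,x(t))-(\xi-x(t)).
\]
These data are bounded and measurable in $t$, so Section \ref{S2} applies. The pair $(x,g)$ is a switching equilibrium of the auxiliary game. The Lasry--Lions argument shows that it is the only one. Indeed, let $(\tilde x,\tilde g)$ be another, and put $X=\tilde x-x$ and $G=\tilde g-g$. By (a)--(d),
\begin{align*}
d(X\cdot G)-\delta\,X\cdot G\,dt={}&(X\cdot X+\tilde x\cdot p+x\cdot\tilde p)\,dt\\
&-\sum_{ab}\bigl(y_{ab}(g)\,d\tilde J_{ab}+y_{ab}(\tilde g)\,dJ_{ab}\bigr)\ \ge\ X\cdot X\,dt .
\end{align*}
Multiply by $e^{-\delta t}$ and integrate. Since $X(0-)=0$ and $G(T)=0$, we get $X=0$. Lemma \ref{L2} then gives $G=0$.

For each $\lambda$ choose an unperturbed $\lambda$-equilibrium $(\tilde x^\lambda,\tilde g^\lambda)$ of the auxiliary game. By Proposition \ref{P1} and uniqueness, the whole family converges to $(x,g)$ and satisfies \eqref{unif}. In the original game, its HJB defect and the density of its kinetic defect are bounded pointwise by $C|\tilde x^\lambda(t)-x(t)|$.

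\medskip
\noindent\textbf{Inserting the profiles.} Fix $\theta>0$. Let $t_1<\dots<t_k=T$ consist of $T$ and of the finitely many times at which $x$ jumps by at least $\theta$. Choose $\eps$ small in terms of $\theta/k$ and of the constants of Lemma \ref{L4} at these times. At each $t_i<T$ fix an $\eps$-profile. At $T$ use the terminal layer \eqref{term} as the profile.

Next choose $\eta\le\theta/k$ so small that the $4\eta$-neighbourhoods of the $t_i$ are disjoint, and that (R1) and (R2) hold at each $t_i$ with accuracy $\eps$. For all large $\lambda$, both the profile and the rescaled auxiliary equilibrium are $C\eps$-solutions of \eqref{layer} that satisfy \eqref{match} on the windows $\pm[L,4L]$. Use the profile for $|s|\le L$, and join it to the auxiliary equilibrium on the windows by Lemma \ref{L4}. For large $\lambda$ the result satisfies $|\gamma|\le CL$, so (R1) carries it back to the original time scale.

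Outside the neighbourhoods we keep the auxiliary equilibrium. There $|\tilde x^\lambda-x|\le3\theta$ for large $\lambda$, by \eqref{unif}. We have built a $C\theta$-solution of \eqref{kin}--\eqref{hjb} on $[0,T]$. It has the exact initial and terminal values, and it lies within $C\theta$ of $(x,g)$. Here $C$ does not depend on $\theta$ or $\lambda$.

Finally, remove the kinetic defect by Lemma \ref{L1}, and call the resulting HJB defect $e^\lambda$. For every $\lambda\ge\lambda(\theta)$ we obtain a $\lambda$-equilibrium with $\|e^\lambda\|_\infty\le C\theta$, within $C\theta$ of $(x,g)$. Letting $\theta$ tend to zero slowly as $\lambda\to\infty$ completes the proof of our main theorem.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold. For a pair $(x,g)$, with $x$ right-continuous, the following are equivalent.
\begin{itemize}
\item[(i)] It is the limit of $\lambda_n$-equilibria, for some $\lambda_n\to\infty$ and some perturbations with $\|e^n\|_\infty\to0$.
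\item[(ii)] It is an admissible switching equilibrium.
\item[(iii)] It is the limit, as $\lambda\to\infty$ through all real values, of $\lambda$-equilibria with perturbations $\|e^\lambda\|_\infty\to0$.
\end{itemize}
In particular, admissible equilibria exist, and every limit point of unperturbed equilibria is admissible. If the admissible equilibrium is unique, all unperturbed $\lambda$-equilibria converge to it.
\end{theorem}

In the network model \eqref{KK} the function $D$ is affine, so $A(z)=(z-z^+)D((z+z^+)/2)$. Proposition \ref{P3} and \eqref{lax} now give a midpoint rule.

\begin{corollary}\label{C1}
Consider the network model with two behaviours, under Assumption \ref{A1}. A switching equilibrium is a limit in the sense of Theorem \ref{T1} if and only if, whenever a positive mass moves from $a$ to $b$ at a time $t$, the quantity
\[
(R_b-R_a)\Bigl(t,\ \frac{x(t-)+x(t+)}2,\ g(t)\Bigr)
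\]
is zero if $t>0$, and non-negative if $t=0$.
\end{corollary}

\begin{remark}
The perturbation in (iii) cannot be dropped in general, because of exact ties. Take a single edge $ab$, with $Q=0$, $\delta=0$, $T=2$, $r_a=0$, $r_b=2(t-1)$ and $y_{ab}(g^T)=-1$. Then $y_{ab}(g(t))=-(t-1)^2$ for every $\lambda$, and nobody switches. Yet a jump of any size at $t=1$ is admissible, since $D\equiv0$ there.
\end{remark}

\section{Selection Problem}\label{S5}

We first show how much admissibility can exclude, in an autonomous instance of the network model. Let level $2$ mean `in office' and level $1$ `dismissed'. Let behaviour $1$ be honest and behaviour $2$ corrupt. Turning corrupt costs a fee $1$ and is irreversible. The only enforced transition is the dismissal of corrupt officials exposed by honest ones, at rate $\kappa x_{21}$, where $\kappa=\delta_{int}q^{-1}_{22}>0$. There are no fines and no discounting. The rewards are $w_{1j}=-1$, $w_{21}=0$ and $w_{22}=1$. The terminal payoffs vanish, except for $g^T_{21}=-1$. Everybody starts honest and in office, and $T>1/\kappa$.

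Take any switching equilibrium. Then $g_{1j}=t-T$, and $z=x_{21}$ is non-increasing. Put $G=g_{22}-g_{12}$, $y=g_{22}-g_{21}-1$ and $D=R_{22}-R_{21}=1-\kappa zG$. By the HJB equation and \eqref{obst},
\[
-\dot G=2-\kappa zG=1+D,\qquad \dot y=-D\,\mathbf 1_{\{y<0\}},\qquad G(T)=y(T)=0 .
\]
In particular $G>0$ on $[0,T)$. Near $T$ we have $D>0$, and hence $y=0$.

Let $\tau<T$ be the first zero of $y$. By \eqref{lax}, $D(\tau+)\ge0$, so $G$ decreases just after $\tau$. As long as $G<G(\tau)$ we have $D>0$, so $G$ keeps decreasing. Thus $D>0$ on $(\tau,T)$, which forces $y=0$, $p_{21}=D>0$ and $z=0$ there. So the whole population turns corrupt at $\tau$, and $G(\tau)=2(T-\tau)$.

If $\tau>0$, \eqref{lax} requires $G(\tau)\ge1/\kappa$. Conversely, this inequality gives $G\ge1/\kappa$, and hence $y\le0$, before $\tau$. Therefore the switching equilibria are exactly the rushes at the dates
\[
0\le\tau\le T-\frac1{2\kappa}.
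\]
The value of $D$ at the midpoint $z=1/2$ is $1-\kappa(T-\tau)$. By Corollary \ref{C1}, only $\tau=T-1/\kappa$ is admissible, and all $\lambda$-equilibria converge to this rush. In the formal limit, honesty can collapse at any early date. In the true limit it lasts until a fixed time before the horizon, however large $T$ is.

We now prove uniqueness for a class of games with arbitrarily many levels and with interaction across levels. Several edges may then take part in one jump, and Proposition \ref{P3} does not apply.

\begin{assumption}\label{A3}
We have $S=H\times\{1,2\}$, and the following hold.
\begin{itemize}
\item[(a)] Enforced transitions change only the level, according to a rate matrix $q$ on $H$ that is independent of $t$, of $x$ and of behaviour. Initially everybody has behaviour $1$, and the levels have a distribution $\nu$ with $\nu q=0$.
\item[(b)] The edges are $(i,1)\to(i,2)$, with fee $f$, together with either all the reverse edges, with fee $f'$, or none ($f'=\infty$). Moreover $g^T_{i2}-g^T_{i1}=f$.
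\item[(c)] Write $x_{i2}=m_i$ and $x_{i1}=\nu_i-m_i$. The advantage $\Theta_i(t,m)=r_{i2}-r_{i1}$ is strictly increasing in $t$ and non-decreasing in each $m_k$, and $\Theta_i(T,0)>\delta f$.
\end{itemize}
\end{assumption}

One can think of a principal who steadily raises the pressure to comply, while compliance also becomes more attractive as it spreads. For a $\lambda$-equilibrium put $V_i=g_{i2}-g_{i1}$, and denote by $u_i^\uparrow$ and $u_i^\downarrow$ the decisions to adopt and to abandon behaviour $2$. Then
\begin{align}
-\dot V_i&=(qV)_i-\delta V_i+\Theta_i(t,m)+e_{i2}-e_{i1}-\lambda\psi(V_i),\label{V}\\
\dot m_i&=(mq)_i+\lambda(\nu_i-m_i)u_i^\uparrow-\lambda m_iu_i^\downarrow,\label{m}
\end{align}
where $\psi(V)=\max(V-f,0)-\max(-V-f',0)$ is non-decreasing and Lipschitz. Inequalities between vectors are meant coordinatewise.

We shall use one comparison principle twice. Suppose that $-\dot\Delta_i\ge(q\Delta)_i-k_i(t)\Delta_i+c$ on an interval ending at $T$, with $c>0$ and bounded $k_i\ge0$, and that $\Delta(T)\ge-\beta$, where $\beta\ge0$. Let $P>0$ be the probability that the $q$-chain, started from $i$ at time $t$ and killed at rate $k$, survives until $T$. The Feynman--Kac formula gives $\Delta_i(t)\ge(c(T-t)-\beta)P$. Hence
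\begin{equation}\label{FK}
\Delta(t)>0\quad\text{whenever }c(T-t)>\beta .
\end{equation}

Take two admissible equilibria. By Theorem \ref{T1}(iii), they are limits of equilibria $(m,V)$ and $(\bar m,\bar V)$ with \emph{the same} rate $\lambda$ and with vanishing perturbations. Apply \eqref{FK} to $\Delta=\bar V-f$, with $\beta=0$, using (c). We find $\eta>0$ such that, for all large $\lambda$,
\begin{equation}\label{end}
\bar u^\uparrow=1\quad\text{and}\quad\bar u^\downarrow=0\quad\text{on }[T-\eta,T).
\end{equation}

Fix $s_0\in(0,T)$. By compactness there is $c>0$ with $\Theta(t,\cdot)\ge\Theta(t-s,\cdot)+3c$ for $s_0\le s\le t\le T$. Fix a large $\lambda$, extend $m$ by zero to negative times, and let
\[
\mathcal S=\{s\in[s_0,T]:\ m(t-s)\le\bar m(t)\text{ for all }t\in[0,T]\}.
\]
This set is closed and contains $T$. We show that it is also open in $[s_0,T]$.

Let $s^*\in\mathcal S$. Since $\lambda$ is finite, $m$ is uniformly continuous. So for $s$ near $s^*$ and $t\in[s,T]$,
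\[
\Theta(t,\bar m(t))\ge\Theta(t,m(t-s^*))\ge\Theta(t-s,m(t-s))+2c .
\]
Put $\Delta(t)=\bar V(t)-V(t-s)$. For large $\lambda$ the perturbations contribute at most $c$, so by \eqref{V} the comparison principle applies to $\Delta$. By \eqref{hbound} we may take $\beta=C/\lambda<c\eta$. Hence $\Delta(t)>0$ for $s\le t\le T-\eta$. Together with \eqref{end} and the optimality of the controls, this gives
\[
u^\uparrow(t-s)\le\bar u^\uparrow(t),\qquad u^\downarrow(t-s)\ge\bar u^\downarrow(t)\qquad\text{for almost all }t\in[s,T].
\]
By \eqref{m}, the difference $N(t)=\bar m(t)-m(t-s)$ then satisfies $\dot N_i\ge(Nq)_i-\lambda(\bar u_i^\uparrow+\bar u_i^\downarrow)N_i$, with $N(s)\ge0$. Therefore $N\ge0$, that is, $s\in\mathcal S$.

It follows that $s_0\in\mathcal S$. Let $\lambda\to\infty$ and then $s_0\to0$. The two limits satisfy $m\le\bar m$, and by symmetry they are equal. Lemma \ref{L2} shows that their payoffs agree as well. This establishes:

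\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A3} hold. Then there is exactly one admissible equilibrium, whatever the strength of the interaction. Every family of $\lambda$-equilibria, unperturbed or with $\|e^\lambda\|_\infty\to0$, converges to it as $\lambda\to\infty$.
\end{theorem}

\begin{remark}
Switching equilibria need not be unique in this class. Take one level, $\delta=0$, $f'=\infty$, $T=2$ and $\Theta=t-1+m$. A rush of the whole population at any date $\tau\in[0,1]$ is a switching equilibrium. The admissible date is $\tau=1/2$.
\end{remark}

\section{Discussion}\label{S6}

Fast execution of decisions differs from instantaneous execution. However short the delay, an agent who joins a mass movement cannot know whether his decision will take effect early or late in it. This uncertainty leaves a condition on each jump in the limit, as vanishing viscosity does for a conservation law. Under Assumption \ref{A1}, and up to uniformly small changes of the rewards, these local conditions describe the limit completely. For the network model with two behaviours they add one scalar equation for each level that jumps at a positive time. Under Assumption \ref{A3} they single out one evolution of the population.

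Several questions remain. When interacting edges take part in the same jump, we have shown that the explicit conditions \eqref{RH} are necessary, but the complete criterion is the existence of profiles. Positive fees are essential to our compactness argument, since without them the population may oscillate on the fast time scale. We have also not treated continuous state spaces, estimates uniform in the horizon, or a principal who optimizes his pressure.

\end{document}
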